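# Minimax record lengths for covariate-free Regional Frequency Analysis under extreme-value dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Regional frequency analysis pools annual maxima over homogeneous regions, which have to be found from short records at many dependent sites. We determine, up to constant factors, how many years this takes.

Consider independent replicates of a max-stable vector at $q\ge36$ sites. The dependence structure and the generalised extreme value margins are unknown, with shapes in $[-1,1]$. Suppose that the shapes of different regions differ by at least $\delta$, and that the sites of each region can be joined by steps whose F-madogram is at most $\rho$. We prove that the minimax record length for exact recovery of the regions is of order
$$1+\frac{\log q}{\log(1+\delta^2/\rho^2)}.$$
Dependence therefore helps, and a bounded number of years suffices when $\rho/\delta$ decreases polynomially in $q$. The bound is attained by single linkage with a new dissimilarity. The same construction yields a finite-sample test of equal shapes that is valid for every max-stable dependence and any number of sites.

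For Fréchet margins with boundedly many shapes, bounded away from zero, only the network needs to be connected, not the regions. For scale homogeneity with arbitrary continuous margins and an extreme-value copula, the order is $(\rho+\delta)\delta^{-2}\log q$, where $\delta$ is now a Kolmogorov distance. These last two results are sharp once $q$ exceeds fixed powers of $1/\rho$ and $1/\delta$.

## 1. Introduction

Records of annual maximum precipitation are short. Few gauges cover more than a century, and climate projections are often analysed over thirty-year windows. The number of sites, however, grows with every new radar product and model generation. Regional frequency analysis (RFA) takes advantage of this by pooling sites whose distributions agree after normalisation (Dalrymple, 1960; Hosking and Wallis, 1997). In its index-flood form, sites $j$ and $k$, with distribution functions $F_j$ and $F_k$, are homogeneous when
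$$F_k(\lambda x)=F_j(x)\quad\text{for some }\lambda>0\text{ and all }x.\tag{1}$$
With generalised extreme value (GEV) margins, one often asks only for equal shape parameters. For two-parameter Fréchet margins the two notions coincide.

Spatial dependence is traditionally viewed as a nuisance, because it reduces the gain from pooling (Hosking and Wallis, 1988). Le Gall et al. (2021) proposed to use it to find the regions. They started from the F-madogram of Cooley et al. (2006),
$$d_{jk}=\tfrac12\,\mathbb E\,|F_j(Y_j)-F_k(Y_k)|,\tag{2}$$
which Bernard et al. (2013) had used for clustering, and made it sensitive to departures from Eq. (1). On climate model output, their partitions were more coherent than those based on margins or on dependence alone. They also suggested that finer grids, with stronger dependence, would improve the analysis. This leaves three questions. Does dependence make homogeneous regions statistically easier to find? If so, by how much? Which dissimilarity extracts the gain?

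We answer these questions for independent and identically distributed years. Call a set of sites *$\rho$-connected* if any two of its members are joined by a chain within the set whose consecutive sites have $d_{jk}\le\rho$. Distant members of such a set may be independent. The table gives the order of the number of years needed to recover $\rho$-connected, $\delta$-separated regions among $q$ sites. The precise ranges are in Section 4.

| Homogeneity | Margins | Copula | Years |
|---|---|---|---|
| equal shapes | GEV, shapes in $[-1,1]$ | extreme-value | $1+\log q/\log(1+\delta^2/\rho^2)$ |
| Eq. (1), with $q$ large | continuous | extreme-value | $(\rho+\delta)\delta^{-2}\log q$ |
| equal shapes, $\delta/\rho$ small | Fréchet | arbitrary | at least $\rho\,\delta^{-2}\log q$ |

The first line is the main result. For $\delta\le\rho$ it reads $\rho^2\delta^{-2}\log q$. The last line shows that one of the two factors $\rho$ is due to max-stability, and is unavailable to any method that is valid for all copulas.

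Existing homogeneity tests mostly compare marginal estimates and allow for dependence through their covariance (Kinsvater et al., 2016; Daouia et al., 2024). By Theorem 1 of the latter paper, the difference between two Hill estimators of a common shape, each based on $k$ exceedances, has asymptotic standard deviation of order $\sqrt{d/k}$, where $d$ is the madogram of the limiting copula. The error that we obtain is linear in $d$. Chen and Zhou (2024) give asymptotic tests in high dimension, with power at distance $\sqrt{\log q/k}$ when $k$ exceeds a power of $\log q$. These authors assume regularly varying tails and not max-stability, so their setting differs from ours. For block maxima, Zanger et al. (2023) calibrate Wald tests by bootstrapping a fitted parametric max-stable model.

Methods for grouping sites by their tails include Rohrbeck and Tawn (2021), Dupuis et al. (2023), Chen et al. (2025) and Yoshida et al. (2026). Boulin et al. (2025) recover groups defined by extremal independence. To our knowledge, no earlier work gives the minimax record length as a function of the dependence, or recovery from a bounded record.

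Several of our ingredients are known. Estimating a shape by comparing maxima over blocks of different lengths is the idea of Stoev et al. (2011), and logarithmic ratios of spacings go back to Pickands (1975). Ahmed and Einmahl (2019) use a dependent variable to improve tail index estimation. Sign tests and sign randomisation are classical (Lehmann and Romano, 2005).

The dissimilarity is defined in Section 2, and its finite-sample properties are given in Section 3. Section 4 contains the recovery theorems and Section 5 discusses their scope. Proofs are in the Appendices. The letters $c$ and $C$ denote universal positive constants that may change between occurrences.

## 2. Combining dependence and homogeneity

### 2.1. Max-stable networks

We observe $n$ independent copies $\mathbf Y^{(1)},\dots,\mathbf Y^{(n)}$ of $\mathbf Y=(Y_1,\dots,Y_q)$, with $q\ge2$. No coordinates or other covariates are used. Our main model is
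$$Y_j=\mu_j+\sigma_j\,g_{\xi_j}(G_j),\qquad g_\xi(x)=\frac{e^{\xi x}-1}{\xi},\quad g_0(x)=x.\tag{M}$$
Here $\sigma_j>0$, and $\mathbf G$ has standard Gumbel margins and is max-stable:
$$\mathbb P(\mathbf G\le\mathbf x)^s=\mathbb P(\mathbf G+\log s\le\mathbf x),\qquad s>0.\tag{3}$$
The $3q$ marginal parameters and the law of $\mathbf G$ are unknown. A *region* is a class of sites with equal shapes, and we write $\xi_{jk}=\xi_j-\xi_k$.

The extremal coefficient $\theta_{jk}\in[1,2]$ is defined by $\max(G_j,G_k)\overset{d}{=}G_j+\log\theta_{jk}$. It satisfies $d_{jk}=(\theta_{jk}-1)/\{2(\theta_{jk}+1)\}$ (Cooley et al., 2006). Hence
$$d_{jk}\le1/6,\qquad 4d_{jk}\le\theta_{jk}-1\le6d_{jk}.\tag{4}$$

The RFA-madogram of Le Gall et al. (2021) is
$$D_{jk}=\inf_{\lambda>0}\tfrac12\,\mathbb E\,|F_k(\lambda Y_j)-F_j(Y_k/\lambda)|.$$
It mixes heterogeneity and dependence in fixed proportions. This suits the aim of grouping dependent sites, but it can hide weakly separated regions.

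For instance, take four sites with $Y_j=e^{\xi_jG_j}$, $G_1=G_3$, $G_2=G_4$ and $d_{12}=\rho$. Let $\xi_1=\xi_2=1/2$ and $\xi_3=\xi_4=1/2+\delta$. Appendix A shows that
$$\min(D_{12},D_{34})\ge\rho/2,\qquad\max(D_{13},D_{24})\le3\delta.\tag{5}$$
For $\delta<\rho/6$, the medoid criterion prefers $\{1,3\},\{2,4\}$ to the true regions, even with an infinite record. The weight given to dependence should therefore decrease as the record grows.

### 2.2. A dissimilarity based on max-stability

Write $\vee$ for the maximum. From six years, compute at every site
$$T_j=\log_2\left|\frac{(Y_j^{(3)}\vee Y_j^{(4)})-(Y_j^{(5)}\vee Y_j^{(6)})}{Y_j^{(1)}-Y_j^{(2)}}\right|.\tag{6}$$
This statistic does not depend on $\mu_j$ or $\sigma_j$. For $n\ge6$, disjoint groups of six years give $m=\lfloor n/6\rfloor$ independent vectors $\mathbf T_1,\dots,\mathbf T_m$.

Fix $L\ge1$, which sets the confidence level, and put
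$$\gamma=\min\{1/8,\sqrt{L/(2m)}\},\qquad\ell=\lfloor(1/2+\gamma)m\rfloor+1.$$
For a pair $(j,k)$, let $X_{(1)}\le\dots\le X_{(m)}$ be the ordered values of $X_i=T_{ij}-T_{ik}$. Define
$$I_{jk}=[X_{(m+1-\ell)},X_{(\ell)}],\qquad\widehat D_{jk}=\max\{|x|:x\in I_{jk}\}.\tag{7}$$
Thus $\widehat D_{jk}$ is small when the differences $X_i$ are both centred near zero and tightly concentrated. The first property reflects homogeneity and the second reflects dependence.

## 3. Finite-sample inference

**Theorem 3.1.** *Assume (M) and $n\ge6$.*

*a) The vectors $\mathbf T_i-\boldsymbol\xi$ and $\boldsymbol\xi-\mathbf T_i$ have the same law.*

*b) If $m\ge32L$, then $\mathbb P(\xi_{jk}\notin I_{jk})\le2e^{-L}$.*

*c) If in addition $|\xi_j|,|\xi_k|\le1$, then, with probability at least $1-2e^{-L}$, every point of $I_{jk}$ lies within*
$$C_0\,(d_{jk}+|\xi_{jk}|)\sqrt{L/m}$$
*of $\xi_{jk}$. The constant $C_0$ is universal.*

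Part a) gives an exact homogeneity test for any set $A$ of sites. Let $R_i=(T_{ij}-T_{ik})_{j,k\in A}$, and let $S$ be any statistic. If the shapes are equal on $A$, the law of $(R_1,\dots,R_m)$ is invariant under sign changes. The usual randomisation argument then shows that
$$p=2^{-m}\,\#\{\varepsilon\in\{\pm1\}^m:S(\varepsilon_1R_1,\dots,\varepsilon_mR_m)\ge S(R_1,\dots,R_m)\}$$
satisfies $\mathbb P(p\le\alpha)\le\alpha$. This holds for every max-stable dependence and every size of $A$.

Now take $L=\log(2q^2/\alpha)$, $m\ge32L$ and shapes in $[-1,1]$. By parts b) and c), with probability at least $1-\alpha$, all pairs satisfy
$$|\xi_{jk}|\le\widehat D_{jk}\le|\xi_{jk}|+C_0(d_{jk}+|\xi_{jk}|)\sqrt{L/m}.\tag{8}$$
Dependence thus receives the weight $\sqrt{L/m}$, although $d_{jk}$ is never estimated.

When $n$ is smaller than $\log q$, signs alone cannot reach the confidence level needed for $q^2$ comparisons. The same dissimilarity still separates pairs, as the next result shows.

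**Proposition 3.2.** *There is a universal $C_1$ with the following property. Let $n\ge6$, $L\ge1$ and $\rho,\delta>0$ satisfy*
$$n\log(1+\delta^2/\rho^2)\ge C_1L.$$
*Put $t=\delta/2$ if $m\ge32L$, and $t=\sqrt{\rho\delta}$ otherwise. Under (M):*

*a) if $|\xi_{jk}|\ge\delta$, then $\mathbb P(\widehat D_{jk}\le t)\le2e^{-L}$, whatever the dependence;*

*b) if $|\xi_j|,|\xi_k|\le1$, $d_{jk}\le\rho$ and $|\xi_{jk}|\le\min(\rho,\delta)/4$, then $\mathbb P(\widehat D_{jk}>t)\le2e^{-L}$.*

## 4. Recovery of homogeneous regions

Throughout this section, $0<\rho\le1/6$, $0<\delta\le1/2$ and $0<\alpha<1$. A procedure *fails* if its output differs from the partition into regions. *Single linkage at height $t$* returns the connected components of the graph that joins pairs with dissimilarity at most $t$.

### 4.1. Connected regions

Let $\mathcal M(\rho,\delta)$ be the class of laws (M) with shapes in $[-1,1]$, in which every region is $\rho$-connected and distinct shapes differ by at least $\delta$. The number and sizes of the regions are unrestricted.

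**Theorem 4.1.**

*a) Let $L=\log(2q^2/\alpha)$, and suppose that $n\ge6$ and $n\log(1+\delta^2/\rho^2)\ge C_1L$. For every law in $\mathcal M(\rho,\delta)$, single linkage with $\widehat D$, at the height $t$ of Proposition 3.2, fails with probability at most $\alpha$. The same holds for single linkage stopped at the true number of regions, which requires neither $\rho$ nor $\delta$.*

*b) Suppose that $q\ge36$ and $n\log(1+\delta^2/\rho^2)\le c\log q$. Then every procedure fails with probability at least $1/2$ for some law in $\mathcal M(\rho,\delta)$. This law can be taken to have Fréchet margins, the two shapes $1/2$ and $1/2+\delta$, and $d_{jk}\le\rho$ for all pairs.*

For $q\ge36$, the smallest record length that allows a worst-case failure probability of at most $1/4$ is therefore
$$n^*\asymp1+\frac{\log q}{\log(1+\delta^2/\rho^2)},\tag{9}$$
with universal constants. The value $\rho=1/6$ places no restriction on the dependence and gives $\delta^{-2}\log q$.

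At the other end, consider a max-stable field on the unit square with $d(s,s')\le M\|s-s'\|^\nu$ and $0<\nu\le1$. A Brown–Resnick field with a power variogram is an example. Observe it on a regular grid of $q$ points, with regions that are connected in the grid, so that $\rho=O(q^{-\nu/2})$. Take $\alpha=1/q$ and suppose that $\delta\ge q^{-\nu/4}$. Then $C/\nu$ years give exact recovery with probability tending to one as $q\to\infty$. In this model, resolution can replace record length.

Pooling does not require any separation. For a set $A$ of sites, let $\overline T_A$ be the average of $T_{ij}$ over $i\le m$ and $j\in A$. If $A$ is a region with shape $\xi_A$, then $\overline T_A$ is unbiased for $\xi_A$.

**Corollary 4.2.** *Assume (M), with shapes in $[-1,1]$ and $K$ regions, each $\rho$-connected. Let $L=\log(2q^2/\alpha)$, $m\ge32L$ and $t=C_0\rho\sqrt{L/m}$. With probability at least $1-\alpha$, every cluster $B$ of single linkage at height $t$ is a union of regions $A$, and*
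$$\max_{j\in B}|\overline T_B-\xi_j|\le(K-1)t+\sum_{A\subset B}\frac{|A|}{|B|}\,|\overline T_A-\xi_A|.$$

The sum is the average error made when the regions are known. Not knowing them costs at most a multiple of $K\rho\sqrt{L/n}$.

### 4.2. Scattered regions

The clusters found by Le Gall et al. (2021) often consist of several distant pieces. For the Fréchet margins that they use to interpret their dissimilarity, the regions can be arbitrary sets.

**Theorem 4.3.** *Suppose that $Y_j=s_je^{\xi_jG_j}$, with $\mathbf G$ as in (M), unknown $s_j>0$ and $\xi_j\in[\xi_0,1]$, where $\xi_0>0$. Suppose that the shapes take at most $K$ values, at least $\delta$ apart, and that the whole network is $\rho$-connected. There is a procedure, using $K,\xi_0,\rho,\delta$ and $\alpha$, that fails with probability at most $\alpha$ whenever $n\ge6$ and*
$$n\log(1+\delta^2/\rho^2)\ge C(K,\xi_0)\log\{q/(\alpha\rho\delta)\}.$$

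The procedure estimates ratios of shapes between neighbours and propagates them through the network. It rounds to a known level at every step, so that errors do not accumulate along long paths. It can thus compare two distant pieces that are independent of each other.

For fixed $K\ge2$ and $\xi_0\le1/2$, the laws in Theorem 4.1b) belong to this class. The order (9) is therefore again sharp when $q\ge\max\{36,1/(\rho\delta)\}$.

### 4.3. Non-parametric margins and general copulas

We now return to Eq. (1), with no parametric form for the margins. Put
$$H_{jk}=\inf_{\lambda>0}\sup_x|F_j(x)-F_k(\lambda x)|.$$
Let $\mathcal N(\rho,\delta)$ be the class of laws of positive vectors with continuous margins and an extreme-value copula that satisfy two conditions. The regions defined by Eq. (1) are $\rho$-connected, and $H_{jk}\ge\delta$ for sites in different regions.

Let $\hat a$ and $\hat b$ be the empirical frequencies of $\{Y_j\le x,\,Y_k>\lambda x\}$ and $\{Y_j>x,\,Y_k\le\lambda x\}$. With $\beta=\{2\log(2n+1)+\log(8q^2/\alpha)\}/n$, define
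$$\widehat H_{jk}=\inf_{\lambda>0}\sup_x\Big\{|\hat a-\hat b|+2\sqrt{\beta\hat a}+2\sqrt{\beta\hat b}+8\beta\Big\}.$$

**Theorem 4.4.**

*a) If $n\ge C(\rho+\delta)\delta^{-2}\log\{q/(\alpha\delta)\}$, then, for every law in $\mathcal N(\rho,\delta)$, single linkage with $\widehat H$ at height $\delta/2$ fails with probability at most $\alpha$.*

*b) If $q\ge\max(2401,\rho^{-2})$ and $n\le c(\rho+\delta)\delta^{-2}\log q$, then every procedure fails with probability at least $1/2$ for some law in $\mathcal N(\rho,\delta)$.*

The two bounds match when also $q\ge1/\delta$. For small $\delta/\rho$, the laws used in b) have GEV margins with a common shape. Even in model (M), then, checking all of Eq. (1) can be harder than comparing shapes.

The faster order (9) also requires the assumption on the copula.

**Proposition 4.5.** *Let $q\ge36$, $\delta\le c\rho$ and $n\le c\rho\,\delta^{-2}\log q$. If the copula is unrestricted, every procedure fails with probability at least $1/2$ for some law that has Fréchet margins and two $\rho$-connected regions, with shapes $1/2$ and $1/2+\delta$.*

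## 5. Conclusion

Dependence between neighbours makes homogeneous regions easier to find, and the F-madogram measures the gain. In the max-stable model, the useful combination of heterogeneity and dependence is the upper confidence bound (8). It reaches the minimax record length (9) without covariates and without fitting a dependence model.

Our results concern orders of magnitude. The constants are large, the six-year statistic is not designed to be efficient, and we have not studied its numerical performance. We also assume identically distributed years and exact homogeneity within regions. The bounded-record conclusion uses exact max-stability and requires $\rho\to0$, which independent measurement errors of fixed size would prevent. Smoothly varying shapes and trends in time are natural next problems.

## Appendix A. Proof of Eq. (5)

Sites 1 and 2 have the same margin $F$. For $\lambda\ge1$, put
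$$e=\mathbb E\{F(\lambda Y_1)-F(Y_1)\}+\mathbb E\{F(Y_2)-F(Y_2/\lambda)\}.$$
Both integrands are non-negative. The quantity $\mathbb E|F(\lambda Y_1)-F(Y_2/\lambda)|$ is at least $e$ by Jensen's inequality, and at least $2\rho-e$ by the triangle inequality. It is therefore at least $\rho$. The case $\lambda\le1$ is symmetric, so $D_{12}\ge\rho/2$. The same argument applies to $D_{34}$.

For sites 1 and 3, take $\lambda=1$ and $\kappa=1+2\delta$. The Gumbel distribution function is 1-Lipschitz and $\mathbb E|G_1|\le3/2$. Hence $D_{13}\le\frac12(\kappa-1/\kappa)\mathbb E|G_1|\le3\delta$, and likewise for $D_{24}$. $\square$

## Appendix B. Proof of Theorem 3.1

Put
$$W_j=\log_2|g_{\xi_j}(G_j^{(1)})-g_{\xi_j}(G_j^{(2)})|.$$
Adding $u\log2$ to both arguments adds $u\xi_j$ to $W_j$. By Eq. (3), the componentwise maximum of two copies of $\mathbf G$ has the law of $\mathbf G+\log2$. Therefore
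$$\mathbf T\overset d=\boldsymbol\xi+\mathbf W'-\mathbf W,\tag{10}$$
where $\mathbf W'$ is an independent copy of $\mathbf W$. This proves a).

For a fixed pair, put $V=W_j-W_k$. Then $X_i\overset d=\xi_{jk}+V'-V$, with $V'$ an independent copy of $V$.

If $m\ge32L$, then $2m\gamma^2=L$. By symmetry, $\mathbb P(X_i<\xi_{jk})\le1/2$. The event $X_{(\ell)}<\xi_{jk}$ requires more than $(1/2+\gamma)m$ of the $X_i$ to lie below $\xi_{jk}$. By Hoeffding's inequality, it has probability at most $e^{-L}$. The other endpoint is treated in the same way, which proves b).

Part c) rests on the following bound.

**Lemma B.1.** *Let $|\xi_j|,|\xi_k|\le1$ and $r=d_{jk}+|\xi_{jk}|$. For all $t>0$,*
$$\mathbb P(|V|>t)\le21\sqrt{r/t}.$$

*Proof.* If $r=0$, then $V=0$ almost surely, so assume $r>0$. We have
$$\log|g_\xi(x)-g_\xi(x')|=\log|x-x'|+\log\int_0^1e^{\xi\{(1-v)x+vx'\}}\,dv.\tag{11}$$
Set
$$\epsilon=\max_{i=1,2}|G_j^{(i)}-G_k^{(i)}|,\qquad M=\max_{i=1,2}|G_j^{(i)}|,\qquad\Delta=\min_{l=j,k}|G_l^{(1)}-G_l^{(2)}|.$$
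Between sites $j$ and $k$, the first term of Eq. (11) changes by at most $2\epsilon/\Delta$. The exponent in the second term changes by at most $\epsilon+|\xi_{jk}|M$, uniformly in $v$, and so does the term itself. For $0<a\le1$, on the event $\Delta\ge a$, we obtain
$$|V|\le\frac{3\epsilon+|\xi_{jk}|M}{a\log2}.$$

By Eq. (4),
$$\mathbb E|G_j-G_k|=2\,\mathbb E(G_j\vee G_k)-2\,\mathbb EG_j=2\log\theta_{jk}\le12d_{jk}.$$
Hence $\mathbb E\epsilon\le24d_{jk}$. Also $\mathbb EM\le3$. The difference of two independent standard Gumbel variables is logistic, with density at most $1/4$, so $\mathbb P(\Delta<a)\le a$. Markov's inequality now gives
$$\mathbb P(|V|>t)\le a+\frac{104\,r}{at}.$$
Take $a=\sqrt{104r/t}$. If this exceeds one, the claim is trivial. $\square$

We turn to c), which is immediate when $r=0$. Otherwise put $s=84^2r$, so that $\mathbb P(|V|\le s)\ge3/4$.

For $0<t\le2s$, partition $[-s,s]$ into $N\le4s/t$ intervals of length at most $t$. Let $p_1,\dots,p_N$ be their probabilities under the law of $V$. By the Cauchy–Schwarz inequality,
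$$\mathbb P(|V'-V|\le t)\ge\sum_ip_i^2\ge\frac{9}{16N}\ge\frac t{8s}.$$
For $t>2s$, this probability is at least $9/16$.

Choose $t=32s\gamma$. Since $\gamma\le1/8$, in both cases $\mathbb P(|V'-V|\le t)\ge4\gamma$. By symmetry,
$$\mathbb P(X_i\le\xi_{jk}+t)\ge1/2+2\gamma.$$
If $X_{(\ell)}>\xi_{jk}+t$, then at most $\ell-1\le(1/2+\gamma)m$ of the $X_i$ are at most $\xi_{jk}+t$. By Hoeffding's inequality, this has probability at most $e^{-L}$. The event $X_{(m+1-\ell)}<\xi_{jk}-t$ is symmetric. This proves c). $\square$

## Appendix C. Proof of Proposition 3.2

We first show that max-stability prevents $V$ from concentrating when the shapes differ.

**Lemma C.1.** *If $\xi_{jk}\ne0$, then every interval $J$ of length $2t$ satisfies*
$$\mathbb P(V\in J)\le4\sqrt{t/|\xi_{jk}|}.$$

*Proof.* Let $u>0$. For $i=1,2$, replace $\mathbf G^{(i)}$ by
$$\mathbf G^{(i)}\vee\{\widetilde{\mathbf G}^{(i)}+\log(2^u-1)\},$$
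where the $\widetilde{\mathbf G}^{(i)}$ are new independent copies of $\mathbf G$. By Eq. (3), the new vectors have the law of $\mathbf G+u\log2$. The new value of $V$ therefore has the law of $V+u\xi_{jk}$.

Each of the four coordinates that enter $V$ is changed with probability $1-2^{-u}\le u$. Hence
$$\mathbb P(V\in J)\le\mathbb P(V+u\xi_{jk}\in J)+4u.$$
Averaging over $u\in[0,h]$ bounds the left-hand side by $2t/(h|\xi_{jk}|)+2h$. Take $h=\sqrt{t/|\xi_{jk}|}$. $\square$

Since $n\le11m$, the assumption of the proposition implies
$$m\log(1+\delta^2/\rho^2)\ge C_1L/11.\tag{12}$$

*Case $m\ge32L$.* Part a) follows from Theorem 3.1b). For part b), Theorem 3.1c) gives
$$\widehat D_{jk}\le\delta/4+\tfrac54C_0\rho\sqrt{L/m}$$
with probability at least $1-2e^{-L}$. Eq. (12) implies $m\delta^2/\rho^2\ge C_1L/11$, so this bound is at most $\delta/2$ when $C_1$ is large.

*Case $m<32L$.* Here $\gamma=1/8$ and $\log(1+\delta^2/\rho^2)\ge C_1/352$. For large $C_1$, this and Eq. (12) give
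$$\delta/\rho\ge1280^8,\qquad m\log(\delta/\rho)\ge32L.$$
Put $p=(\rho/\delta)^{1/4}$, and recall that $t=\sqrt{\rho\delta}$.

In a), Lemma C.1, applied conditionally on $V'$, gives $\mathbb P(|X_i|\le t)\le4p$. If $\widehat D_{jk}\le t$, then at least $2\ell-m>m/4$ of the $X_i$ lie in $[-t,t]$.

In b), we have $|\xi_{jk}|\le t/4$ and $r\le5\rho/4$. By Lemma B.1,
$$\mathbb P(|X_i|>t)\le2\,\mathbb P(|V|>3t/8)\le80p.$$
If $\widehat D_{jk}>t$, then at least $m+1-\ell\ge3m/8$ of the $X_i$ lie outside $[-t,t]$.

Either error thus requires at least $m/4$ of $m$ independent events to occur, each of probability at most $80p$. Its probability is at most
$$2^m(80p)^{m/4}=(1280p)^{m/4}\le p^{m/8}=(\rho/\delta)^{m/32}\le e^{-L}.\qquad\square$$

## Appendix D. Proofs of Theorem 4.1 and Corollary 4.2

### D.1. Upper bounds

Apply Proposition 3.2 to all pairs in different regions, and to all pairs in the same region with $d_{jk}\le\rho$. With probability at least $1-\alpha$, the graph $\{\widehat D_{jk}\le t\}$ contains none of the former pairs and all of the latter. Its components are then the regions. They also form the single linkage partition with that number of clusters. This proves Theorem 4.1a).

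For Corollary 4.2, work on the event (8). Every region is connected in the graph at height $t$, and every edge satisfies $|\xi_{jk}|\le t$. Contract each region to a point. Two regions in one cluster are then joined by at most $K-1$ edges, so their shapes differ by at most $(K-1)t$. The inequality follows from $\overline T_B=\sum_{A\subset B}(|A|/|B|)\overline T_A$. Unbiasedness of $\overline T_A$ follows from Eq. (10), since $W_j$ is integrable by Eq. (11). $\square$

### D.2. A general lower bound

Give sites 1 and 2 the labels 0 and 1, and give the other sites arbitrary labels $z_j\in\{0,1\}$. The partition by labels then determines the labels.

**Lemma D.1.** *Suppose that each year has a latent variable $\Omega$, whose law does not depend on the labels. Given $\Omega$, let the sites be independent, site $j$ having law $P^\Omega_{z_j}$. Put*
$$a(\Omega)=-\log\int\sqrt{dP_0^\Omega\,dP_1^\Omega}.$$
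*If $q\ge36$ and $n\,\mathbb Ea(\Omega)\le(\log q)/16$, then every procedure fails with probability at least $1/2$ for some labelling.*

*Proof.* Draw $z_3,\dots,z_q$ independently and uniformly, and reveal the latent variables to the procedure. By Markov's inequality, $\sum_{i\le n}a(\Omega_i)\le(\log q)/4$ with probability at least $3/4$. On this event, the two conditional laws of a site's record have Hellinger affinity at least $q^{-1/4}$.

By Le Cam's inequality, $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ (Tsybakov, 2009, Lemma 2.3). The conditional Bayes error for each label is therefore at least $q^{-1/2}/4$. Given the latent variables, the pairs formed by a label and its site's record are independent. The average success probability is thus at most
$$\tfrac14+\exp\{-(q-2)/(4\sqrt q)\}\le\tfrac12.\qquad\square$$

We shall also use that $a(\Omega)\le\mathrm{KL}(P_1^\Omega\,\|\,P_0^\Omega)$, by Jensen's inequality.

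### D.3. Proof of Theorem 4.1b)

Let $\xi_j=1/2+\delta z_j$ and $\kappa=1+2\delta\le2$. By Lemma D.1, it suffices to construct a max-stable model with all $d_{jk}\le\rho$ and $\mathbb Ea\le C\log(1+\delta^2/\rho^2)$.

*Case $\delta\le\rho$.* Let $S$ be positive stable, with $\mathbb Ee^{-uS}=e^{-u^\rho}$, and let the $E_j$ be independent standard Gumbel variables. Put
$$G_j=\rho(\log S+E_j),\qquad Y_j=e^{\xi_jG_j},\qquad\Omega=S.$$
This is the logistic model. It has $\theta_{jk}=2^\rho$, so $d_{jk}\le\rho/4$.

Given $S$, the variable $(2/\rho)\log Y_j-\log S$ equals $E_j$ under label 0. Under label 1 it equals $\kappa E_j+u$, where $u=2\delta\log S$. Writing $\gamma_E$ for Euler's constant, direct integration gives
$$\mathrm{KL}=-\log\kappa-1+(\kappa-1)\gamma_E+u+e^{-u}\,\Gamma(1+\kappa).\tag{13}$$
Put $x=2\delta/\rho\le2$. Since $G_j$ is standard Gumbel,
$$\mathbb E\log S=\gamma_E(1/\rho-1),\qquad\mathbb ES^{-2\delta}=\Gamma(1+x)/\Gamma(\kappa).$$
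Consequently,
$$\mathbb E\,\mathrm{KL}=-\log(1+2\delta)-1+\gamma_Ex+(1+2\delta)\Gamma(1+x).$$
We have $\Gamma(1+x)=1-\gamma_Ex+O(x^2)$ on $[0,2]$, and $2\delta\le x$. The right-hand side is therefore at most $Cx^2\le C\log(1+\delta^2/\rho^2)$.

*Case $\delta>\rho$.* Put $\epsilon=\rho/\delta$. Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process, and let the $E_{ij}$ be independent standard exponential variables. Define
$$A_{ij}=\max\{1,(\epsilon/E_{ij})^\delta\},\qquad Z_j=\max_iA_{ij}/\tau_i,\qquad Y_j=Z_j^{\xi_j},\qquad\Omega=(\tau_i)_{i\ge1}.$$
The vector $\mathbf Z$ is max-stable with Fréchet margins of shape one (de Haan, 1984). Its extremal coefficients are $\theta_{jk}=\mathbb E(A_{1j}\vee A_{1k})/\mathbb EA_{1j}$. Since $A_{1j}\vee A_{1k}\le A_{1j}+A_{1k}-1$ and $\mathbb EA_{1j}\ge1$,
$$\theta_{jk}-1\le\mathbb EA_{1j}-1\le\int_0^\epsilon\{(\epsilon/y)^\delta-1\}\,dy=\frac{\epsilon\delta}{1-\delta}\le2\rho.$$
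Hence $d_{jk}\le\rho/2$.

Put $B=-\log\tau_1$ and $R=\sum_i(\tau_1/\tau_i)^{1/\delta}\ge1$. Then $\mathbb E|B|\le3/2$. Also
$$\mathbb E(R\mid\tau_1)=1+\int_{\tau_1}^\infty(\tau_1/y)^{1/\delta}\,dy=1+\frac{\tau_1\delta}{1-\delta},$$
so $\mathbb ER\le2$.

Given $\Omega$, the variable $\min_iE_{ij}\tau_i^{1/\delta}$ is exponential with rate $R\tau_1^{-1/\delta}$. It follows that $\log Z_j=B+\delta N_j$, where the $N_j\ge0$ are conditionally independent and
$$\mathbb P(N_j\le y\mid\Omega)=\exp(-\epsilon Re^{-y}),\qquad y\ge0.$$
On $y>0$, the conditional density of $N_j$ is at least $\epsilon e^{-R-y}$.

The variable $(2\log Y_j-B)/\delta$ equals $N_j$ under label 0 and $2B+\kappa N_j$ under label 1. On $y>2|B|$, both laws have density at least $\frac12\epsilon e^{-R-2|B|-y}$. Their affinity is therefore at least $\frac12\epsilon e^{-R-4|B|}$, and
$$\mathbb Ea\le\log(\delta/\rho)+9\le C\log(1+\delta^2/\rho^2).\qquad\square$$

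## Appendix E. Proof of Theorem 4.3

Put $\delta'=\xi_0\delta/(10K)$ and $h=\min(\rho,\delta')/4$. Let $\mathcal B$ be the set of multiples of $h$ with absolute value at most $h+\log(1/\xi_0)$, and take $L=\log(q^2|\mathcal B|/\alpha)$.

We have $L\le C(K,\xi_0)\log\{q/(\alpha\rho\delta)\}$. By concavity,
$$\log(1+\delta'^2/\rho^2)\ge(\delta'/\delta)^2\log(1+\delta^2/\rho^2).$$
With a suitable constant in the theorem, Proposition 3.2 therefore applies to $(\rho,\delta')$. Let $t$ be its threshold.

For $j<k$ and $b\in\mathcal B$, compute the dissimilarity (7) from the pair $(Y_j^{\exp b},Y_k)$. This pair follows (M), with shapes $e^b\xi_j$ and $\xi_k$ and with madogram $d_{jk}$. Call $b$ *accepted* if the dissimilarity is at most $t$. The largest $b\in\mathcal B$ not exceeding $\log(\xi_k/\xi_j)$ satisfies $0\le\xi_k-e^b\xi_j\le h$.

A union bound shows that both of the following hold with probability at least $1-\alpha$:

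- every pair with $d_{jk}\le\rho$ has an accepted value;
- every accepted value satisfies $|e^b\xi_j-\xi_k|<\delta'$.

On this event, the pairs that have an accepted value form a connected graph. For each such pair, choose an accepted $b_{jk}$ and set $b_{kj}=-b_{jk}$. Both $e^{b_{jk}}\xi_j$ and $\xi_k$ exceed $\xi_0/2$ when $j<k$, so
$$|b_{jk}-\log(\xi_k/\xi_j)|\le\epsilon:=2\delta'/\xi_0=\delta/(5K).$$

Visit the sites along a spanning tree of this graph. Site 1 starts a group with level 0. Suppose that a new site $k$ is attached to a visited site $j$ whose group has level $v$, and compute $w=v+b_{jk}$. If an existing group has a level within $\delta/2$ of $w$, add $k$ to that group and leave its level unchanged. Otherwise start a new group with level $w$.

We claim that, at every step, the groups are the visited parts of distinct regions. We also claim that the level of the $i$th group created is within $(i-1)\epsilon$ of $\log(\xi/\xi_1)$, where $\xi$ is the shape of its region.

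Assume that both claims hold before $k$ is visited. Then $w$ is within $K\epsilon=\delta/5$ of $\log(\xi_k/\xi_1)$. The shapes are at most one, so their distinct logarithms are at least $\delta$ apart. Thus $w$ is within $2\delta/5$ of the level of its own region's group, if that group exists. It is at least $3\delta/5$ away from all other levels. The assignment of $k$ is therefore correct. If $k$ starts the $i$th group, the error of the new level is at most $(i-2)\epsilon+\epsilon$. Both claims follow by induction. $\square$

## Appendix F. Proofs of Theorem 4.4 and Proposition 4.5

### F.1. Proof of Theorem 4.4a)

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Let $P_n$ be the empirical law of an i.i.d. sample from $P$, and consider a class of sets that picks out at most $N$ subsets of any $2n$ points. With probability at least $1-2\eta$, every set $A$ in the class satisfies
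$$|P_n(A)-P(A)|\le2\sqrt{\max\{P_n(A),P(A)\}\,\log(4N/\eta)/n}.$$

For each ordered pair of sites, apply this to the quadrants $\{y_j\le x,\,y_k>x'\}$, with $N=(2n+1)^2$ and $\eta=\alpha/(2q^2)$. Solving the resulting quadratic inequality shows that, with probability at least $1-\alpha$, all these quadrants satisfy
$$|\sqrt{P_n}-\sqrt P|\le2\sqrt\beta,\qquad|P_n-P|\le2\sqrt{\beta\min(P_n,P)}+4\beta.\tag{14}$$

Let $a$ and $b$ be the probabilities estimated by $\hat a$ and $\hat b$. Since $a-b=F_j(x)-F_k(\lambda x)$, Eq. (14) gives $\widehat H_{jk}\ge H_{jk}$.

Now suppose that Eq. (1) holds, take its value of $\lambda$, and put $u=F_j(x)$. Then
$$a=b=u-u^{\theta_{jk}}\le(\theta_{jk}-1)\,u\log(1/u)\le3d_{jk}.$$
By Eq. (14),
$$\widehat H_{jk}\le8\sqrt{3\beta d_{jk}}+24\beta.$$
The assumption on $n$, with $C$ large, makes $\beta$ smaller than any prescribed multiple of $\delta^2/(\rho+\delta)$. Homogeneous pairs with $d_{jk}\le\rho$ then have $\widehat H_{jk}\le\delta/2$. Pairs in different regions have $\widehat H_{jk}\ge\delta$. The components at height $\delta/2$ are therefore the regions. $\square$

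### F.2. Proof of Theorem 4.4b)

For $s\in[1,4/3]$, let $\Phi_s(x)=\exp\{-s/(x-1)\}$ on $x>1$. We first show that, for a universal $C_2\ge4$ and every $\lambda>0$,
$$|s-s'|\le C_2\,\epsilon,\qquad\text{where }\epsilon=\sup_x|\Phi_s(x)-\Phi_{s'}(\lambda x)|.\tag{15}$$
This is clear if $\epsilon>0.1$. Otherwise, evaluate the difference at $x=1+s$ and $x=1+2s$, where $\Phi_s$ equals $e^{-1}$ and $e^{-1/2}$. The quantile function of $\Phi_{s'}$ is Lipschitz on $[1/4,3/4]$, uniformly in $s'$. Hence
$$\lambda(1+s)=1+s'+O(\epsilon),\qquad\lambda(1+2s)=1+2s'+O(\epsilon).$$
Dividing the two equations gives Eq. (15), because $(1+2s)/(1+s)$ has derivative at least $1/9$.

*Case $\delta\le\rho/C_2$.* Put $\eta_0=\rho$ and $\eta_1=\rho+C_2\delta\le2\rho$. With independent unit Fréchet variables $Z_0,\dots,Z_q$, define
$$Y_j=1+\max(Z_0,\eta_{z_j}Z_j),\qquad\Omega=Z_0.$$
The margins are $\Phi_{1+\eta_0}$ and $\Phi_{1+\eta_1}$, so $H_{jk}\ge\delta$ across labels. The copula is an extreme-value copula. Two sites with label $z$ have $\theta_{jk}-1=\eta_z/(1+\eta_z)$, so $d_{jk}\le\rho/2$.

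Given $Z_0$, the variable $1/(Y_j-1)$ is exponential with rate $\eta_{z_j}$, censored at $\tau=1/Z_0$. Therefore
$$\mathrm{KL}=(1-e^{-\eta_1\tau})\Big\{\log\frac{\eta_1}{\eta_0}-\frac{\eta_1-\eta_0}{\eta_1}\Big\}\le\frac{\tau(\eta_1-\eta_0)^2}{\eta_0}.$$
Since $\mathbb E\tau=1$, we get $\mathbb Ea\le C_2^2\delta^2/\rho$, and Lemma D.1 applies.

*Case $\delta>\rho/C_2$.* It suffices to prove failure for $n\le(\log q)/(8\delta)$. Put $w=\lceil1/\rho\rceil$. With independent unit Fréchet variables $Z_1,Z_2,\dots$, let
$$U_s=\exp\{-w/\max(Z_s,\dots,Z_{s+w-1})\},\qquad s=1,\dots,\lfloor q/3\rfloor.$$
These variables are uniform and have an extreme-value copula. Consecutive ones have extremal coefficient $1+1/w$, and hence madogram at most $\rho$.

Place three sites at each position $s$, with labels 0, 1 and a uniformly random label. Put any remaining sites at position 1, with label 0. At a site with position $s$ and label $z$, observe
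$$Y=1+U_s+3z\,\mathbb 1\{U_s>1-\delta\}.$$
Both regions are $\rho$-connected. Let $F^0$ and $F^1$ be the two margins. For $\lambda\le2$ we have $F^0(2)-F^1(2\lambda)\ge\delta$. For $\lambda>2$ we have $F^1(\lambda)-F^0(1)\ge1-\delta\ge\delta$. The law thus belongs to $\mathcal N(\rho,\delta)$.

The positions $1,1+w,1+2w,\dots$ are independent, and there are $N\ge q\rho/5\ge\sqrt q/5$ of them. At each of these, all $n$ values of $U_s$ are at most $1-\delta$ with probability $(1-\delta)^n\ge q^{-1/4}$. On that event, the data carry no information about the random label there. The success probability is therefore at most
$$(1-q^{-1/4}/2)^N\le\exp(-q^{1/4}/10)<1/2.\qquad\square$$

### F.3. Proof of Proposition 4.5

Let $f_0$ and $f_1$ be the unit-scale Fréchet densities with shapes $1/2$ and $1/2+\delta$. Eq. (13) with $u=0$ gives
$$\int(\sqrt{f_0}-\sqrt{f_1})^2\le\mathrm{KL}(f_1\|f_0)\le C\delta^2,$$
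and hence $\int|f_0-f_1|\le C\delta$. Put
$$h=(1-\rho)\min(f_0,f_1),\qquad r_z=f_z-h,\qquad\eta=1-\int h.$$
For $\delta/\rho$ small enough, $\rho\le\eta\le2\rho$.

Generate each year as follows. With probability $1-\eta$, all sites receive the same draw from $h/(1-\eta)$. Otherwise they receive independent draws from $r_{z_j}/\eta$. The margins are $f_{z_j}$, and sites with equal labels have $d_{jk}\le\eta/2\le\rho$.

Let $\Omega$ record the type of year and the common draw, if there is one. In years of the first type, $a=0$. Since $r_0+r_1\ge\rho\max(f_0,f_1)$,
$$\int(\sqrt{r_0}-\sqrt{r_1})^2\le\int\frac{(f_0-f_1)^2}{r_0+r_1}\le\frac4\rho\int(\sqrt{f_0}-\sqrt{f_1})^2\le\frac{C\delta^2}\rho.$$
In years of the second type, the affinity is therefore at least $1-C\delta^2/\rho^2$, which exceeds $1/2$ for small $\delta/\rho$. It follows that $\mathbb Ea\le C\eta\delta^2/\rho^2\le C\delta^2/\rho$. Lemma D.1 completes the proof. $\square$
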